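# Proper efficient solutions of Lipschitz vector variational inequalities with a point-dependent scalarizing functional

Claude

*Autonomous unpublished manuscript*

**Abstract** We study vector variational inequalities with $m\ge2$ criteria, Lipschitz data and a convex additive term, on a weakly compact convex subset of a Banach space. Fix a compact convex set of strictly positive functionals, of dimension $m-1$. Suppose that, for each point $a$ and any $m-1$ points $b_j$, one of these functionals makes the operator strongly monotone on the pairs $(a,b_j)$, with a uniform constant. We prove that a proper efficient solution exists, although the functional may change with the points. The number $m-1$ is optimal: for every $m\geq3$ we construct a Lipschitz operator in Hilbert space which satisfies the condition with $m-2$ points and has no weak efficient solution.

**Keywords** Strong vector variational inequality · Henig efficient solution · Superefficient solution · Scalarization · Generalized monotonicity

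## 1 Introduction

Let $A$ be a nonempty weakly compact convex subset of a real Banach space $E$, and let $Z$ be a real locally convex space ordered by a convex cone $C$. Given $F:A\to L(E,Z)$ and $g:A\to Z$, put
$$\varphi(a,b)=\langle F(a),b-a\rangle+g(b)-g(a).$$
The strong vector variational inequality is the problem
$$(SVI)\qquad\text{find }\bar a\in A\text{ such that }\varphi(\bar a,b)\notin-C\setminus\{0\}\quad\text{for all }b\in A.$$

Chen and Hou [6] called for existence theorems for this problem. Those based on monotonicity follow two routes. One fixes a functional and solves a scalar monotone problem, as in Gong [9] and Capătă [3, Theorem 5]. The other uses a form of pseudomonotonicity to pass to a Minty problem, as in [5,8] and, for weak solutions, [13].

In [3, Theorems 1 and 3], the functional in the concavity assumption may depend on the finitely many points being tested. In the results of that paper on variational inequalities it is fixed. We determine how much dependence is possible there.

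**Definition 1** Let $\Lambda\subseteq Z^*$ and $k\ge1$. The operator $F$ is *strongly $(\Lambda,k)$-monotone* if there is $c>0$ such that, for all $a,b_1,\dots,b_k\in A$, some $\lambda\in\Lambda$ satisfies
$$\lambda\big(\langle F(b_j)-F(a),b_j-a\rangle\big)\ge c\|b_j-a\|^2,\qquad j=1,\dots,k.\tag{1}$$

For $k=1$ this resembles the $P$-functions of Moré and Rheinboldt [11] and the contractive families studied by Austin [1].

Let $\Lambda$ be compact, convex and of dimension $d$. The case $k=d+1$ is elementary, since Helly's theorem leads to a solvable Minty problem. For $k=d$ that problem may have no solution (Remark 1). Our main result is that, for Lipschitz data with convex scalarizations of $g$, some scalarized problem is nevertheless solvable when $k=d$, and that this fails for $k=d-1$ whenever $d\geq 2$.

Sect. 2 contains the existence theorem, Sect. 3 the counterexamples, and Sect. 4 applications. The proofs borrow parametrized fixed point sets from Browder [2], an order of Caristi type [4], and the Lusternik–Schnirelmann covering argument. The counterexamples start from an idea of Lin and Sternfeld [10].

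We first recall the solution concepts (see [3]). Let $C^\sharp$ be the set of continuous linear functionals that are positive on $C\setminus\{0\}$. If $C$ has a base $\mathcal B$, let $C^\triangle$ be the set of those with positive infimum on $\mathcal B$. A point $\bar a\in A$ is:

- *$\lambda$-efficient* if $\lambda(\varphi(\bar a,b))\ge0$ for all $b\in A$;
- *weak efficient* if $C$ is solid and $\varphi(\bar a,A)$ misses $-\operatorname{int}C$;
- *Henig globally efficient* if $\varphi(\bar a,A)$ misses $-K\setminus\{0\}$ for some pointed convex cone $K$ with $C\setminus\{0\}\subseteq\operatorname{int}K$;
- *Henig efficient* if $\varphi(\bar a,A)$ misses $-\operatorname{int}\operatorname{cone}(\mathcal B+U)$ for all sufficiently small convex neighborhoods $U$ of zero;
- *superefficient* if every neighborhood of zero contains $\operatorname{cone}\varphi(\bar a,A)\cap(U-C)$ for some neighborhood $U$ of zero.

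A *continuum* is a nonempty compact connected Hausdorff space. We use the following facts. The first two are forms of the cut wire and boundary bumping theorems (see [7, Sect. 6.1]), and the third is due to Namioka [12].

**(T1)** If $P_0,P_1$ are disjoint nonempty closed subsets of a continuum $H$, then the closure of $H\setminus(P_0\cup P_1)$ contains a continuum meeting both.

**(T2)** Let $P$ be a nonempty closed subset of a continuum $H$, and let $y\in H\setminus P$. The union of the subcontinua of $H\setminus P$ containing $y$ has a closure that meets $P$.

**(T3)** If $H,H'$ are nonempty compact Hausdorff spaces and $f:H\times H'\to\mathbb R^d$ is separately continuous, then for some $y\in H$ it is jointly continuous at every point of $\{y\}\times H'$.

## 2 Sufficient conditions for proper efficient solutions of (SVI)

**Theorem 1** *Let $\Lambda\subseteq Z^*$ be a compact convex set of finite dimension $d\ge1$. Assume that:*

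*(i) for each $\lambda\in\Lambda$, the map $\lambda\circ F:A\to E^*$ is Lipschitz;*

*(ii) for each $\lambda\in\Lambda$, the function $\lambda\circ g$ is convex and Lipschitz;*

*(iii) $F$ is strongly $(\Lambda,d)$-monotone.*

*Then (SVI) has a $\lambda$-efficient solution for some $\lambda\in\Lambda$.*

The proof is by contradiction. We compactify the approximate solutions. A degree argument then shows that a certain selection problem is unsolvable along some line in $\Lambda$ (Lemma 5). A parity invariant (Lemma 2) shows that it is solvable. We begin with this invariant.

### 2.1 A parity lemma

Let $\mathcal U$ be an ultrafilter on a discrete set $\mathcal I$; "almost all" refers to $\mathcal U$. Put $Y=\mathcal I\times[0,1]$ and
$$\mathbb K=\bigcap_{\mathcal J\in\mathcal U}\operatorname{cl}_{\beta Y}(\mathcal J\times[0,1]).$$
This is the ultracoproduct of arcs. Denote by $\mathbf0,\mathbf1\in\mathbb K$ the $\mathcal U$-limits of $(\iota,0)$ and $(\iota,1)$.

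**Lemma 1** *The space $\mathbb K$ is a continuum. Suppose that $\mathbb K=K_1\cup K_2$, with $K_i$ closed and $\mathbf0\in K_2$. Then every continuous $\ell:K_1\cap K_2\to\mathbb Z_2$ can be written uniquely as $u+w$, with $u$ continuous on $K_1$, $w$ continuous on $K_2$ and $w(\mathbf0)=0$.*

*Proof* By compactness, every neighborhood of $\mathbb K$ contains $\{\iota\}\times[0,1]$ for almost all $\iota$. Multiplication by cut-off functions also gives:

**(E)** If $O\subseteq\beta Y$ is open, every continuous map $O\cap Y\to\mathbb Z_2$ extends continuously to $O$.

A continuous map $\mathbb K\to\mathbb Z_2$ extends to a neighborhood, and so takes one and the same value on almost all the intervals. Hence $\mathbb K$ is connected, which also gives uniqueness.

Extend $\ell$ continuously to $O_1\cap O_2$, for suitable open sets $O_i\supseteq K_i$. Almost every interval is covered by $O_1$ and $O_2$. On it, $\ell$ splits by the Mayer–Vietoris sequence. Apply (E) to the summands and adjust them by a constant. □

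Let $W$ be another continuum. Suppose that $\mathbb K\sqcup W$ carries a continuous function $t$, an upper semicontinuous function $v>0$ and a transitive relation $\prec$ with open graph. Let $I\subseteq\mathbb K\times W$ be the closed set of incomparable pairs, and let $\ell:I\to\mathbb Z_2$ be separately continuous. Assume that:

(a) $p\prec q$ implies $t(p)<t(q)$, and $t$ attains its minimum at $\mathbf0$ and its maximum at $\mathbf1$;

(b) if $z$ is a limit of points comparable with $q$, then $v(z)\le|t(z)-t(q)|$;

(c) each nonempty closed $H\subseteq W$ contains a point $y_0$ such that the restriction of $\ell$ to $I\cap(\mathbb K\times H)$ is continuous at all points $(q,y_0)\in I$.

For $y\in W$, Lemma 1 gives $\ell(\cdot,y)=u_y+w_y$, where $u_y$ is continuous on $\{q\in\mathbb K:q\not\prec y\}$, $w_y$ is continuous on $\{q\in\mathbb K:y\not\prec q\}$, and $w_y(\mathbf0)=0$.

**Lemma 2** *The value $u_y(\mathbf1)$ does not depend on $y\in W$.*

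*Proof* For $L\subseteq W$, put
$$L^-=\{q\in\mathbb K: q\prec y\text{ for some }y\in L\},\qquad L^+=\mathbb K\setminus L^-.$$
Let $\operatorname{Max}L$ be the set of maximal elements of $L$. Since $\prec$ is open, $L^+=(\overline L)^+$ is closed, and $\operatorname{Max}\overline L$ is a closed set containing $\operatorname{Max}L$. There is no infinite increasing sequence, because by (b) its cluster points would have $v=0$. So each point of $L$ equals or precedes a point of $\operatorname{Max}L$.

Call a subcontinuum $H\subseteq W$ *regular* if $u_y|_{H^+}$ is the same for all $y\in H$. As $\mathbf1\in W^+$, it suffices to prove that $W$ is regular.

*Step 1. Let $H$ be a subcontinuum and let $y_0,y_1\in H$ satisfy $u_{y_0}|_{H^+}\ne u_{y_1}|_{H^+}$. Then there is $\Delta:H\to\mathbb Z_2$, depending only on $u_y|_{H^+}$, which is continuous on $\operatorname{Max}H$ and separates $y_0$ from $y_1$.*

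Put $h=u_{y_0}+u_{y_1}$ on $H^+$. If $\mathbf0\in H^+$, then $u_y(\mathbf0)=\ell(\mathbf0,y)$ is constant on $H$, so $h(\mathbf0)=0$. Hence $P_1=\{h=1\}$ and $P_0=\{h=0\}\cup\{\mathbf0\}$ are disjoint. By (T1), some continuum $R\subseteq\overline{H^-}$ contains points $q_i\in P_i$. Define
$$\Delta(y)=u_y(q_1)+u_y(q_0),$$
omitting the last term if $q_0=\mathbf0$. If $y\in\operatorname{Max}H$, then $y$ precedes no point of $\overline{H^-}$, so $w_y$ is defined and constant on $R$. Therefore $\Delta(y)=\ell(q_1,y)+\ell(q_0,y)$, with the same omission. This is continuous on $\operatorname{Max}H$.

*Step 2. If $L$ is a union of regular continua through $y_0$, then $u_z=u_{y_0}$ on $L^+$ for every $z\in\overline{\operatorname{Max}L}$.*

Otherwise, apply Step 1 to $\overline L$, $y_0$ and $z$. The resulting function is constant on $L$ and continuous on $\overline{\operatorname{Max}L}$, so it cannot separate $y_0$ from $z$.

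*Step 3.* Suppose that $W$ is not regular. Enumerate the closed sets $\{y\in W:v(y)\ge\varepsilon,\ t(y)\ge r\}$, with $\varepsilon>0$ and $r$ rational, as $T_1,T_2,\dots$. Put $H_0=W$. Let $H_n$ be an irregular subcontinuum of $H_{n-1}\setminus T_n$ if there is one, and let $H_n=H_{n-1}$ otherwise.

Take $z$ maximizing $t$ on $\bigcap H_n$, and rationals $0<\varepsilon\le v(z)$ and $r\in(t(z)-\varepsilon,t(z)]$. The corresponding set $T$ contains $z$, so it could not be avoided at its stage. Hence, for large $n$, the irregular continuum $H=H_n$ has two properties:

- every subcontinuum of $H\setminus T$ is regular;
- $t<r+\varepsilon$ on $H$.

By (a) and (b), the second property gives
$$T\cap\overline{\{y'\in W:y'\prec y\}}=\emptyset\qquad\text{for all }y\in H.\tag{2}$$
In particular, $\emptyset\neq T\cap H\subseteq S:=\operatorname{Max}H$. Fix a nonconstant function $\Delta$ on $H$ as in Step 1.

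*Step 4. If a subcontinuum $H'\subseteq H$ meets $S$, then $\Delta(H')=\Delta(H'\cap S)$.*

Let $y_0\in H'$. We may assume that $H'$ meets $T$, since otherwise $\Delta$ is constant on $H'$. We may also assume that $y_0\notin T$. Let $L$ be the union of the subcontinua of $H'\setminus T$ through $y_0$. By (T2), some net $(y_\alpha)$ in $L$ converges to a point of $T$. Choose $y'_\alpha\in\operatorname{Max}L$ equal to or above $y_\alpha$, and pass to a subnet with $y'_\alpha\to z\in H'$.

If $z\prec y$ for some $y\in H$, then eventually $y_\alpha\prec y$, contrary to (2). Thus $z\in S$. Step 2 and $H^+\subseteq L^+$ give $\Delta(z)=\Delta(y_0)$.

*Step 5.* By Step 4, both closed sets $S_i=S\cap\{\Delta=i\}$ are nonempty. By Zorn's lemma, there is a minimal subcontinuum $H'\subseteq H$ meeting both. Take $y_0\in H'$ as in (c).

Extend $u_{y_0}$ and $w_{y_0}$ to locally constant functions $u,w$ on neighborhoods of their domains. Let $y\in H'$ be close to $y_0$. By compactness, these neighborhoods contain the domains of $u_y$ and $w_y$. By (c) and compactness of $I$, we also have $\ell(\cdot,y)=u+w$. By uniqueness, $u_y$ is a restriction of $u$. So $\Delta$ is constant, say zero, on a neighborhood of $y_0$ in $H'$.

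Let $L$ be the union of the subcontinua of $H'\setminus S_0$ through a fixed point of $H'\cap S_1$. Step 4 gives $\Delta=1$ on $L$. But (T2) and minimality give $\overline L=H'$. This is a contradiction. □

### 2.2 Asymptotic solutions

Until the end of the proof of Theorem 1, we assume that its hypotheses hold and its conclusion fails. Identify the affine hull of $\Lambda$ with $\mathbb R^d$. Write $\varphi_\lambda=\lambda\circ\varphi$ and
$$D_\lambda(x,y)=-\varphi_\lambda(x,y)-\varphi_\lambda(y,x)=\lambda(\langle F(y)-F(x),y-x\rangle).$$
By (i) and (ii), there is $L_0>0$ such that
$$|\varphi_\lambda-\varphi_\mu|(x,y)\le L_0|\lambda-\mu|\,\|x-y\|,\qquad|D_\lambda-D_\mu|(x,y)\le L_0|\lambda-\mu|\,\|x-y\|^2.\tag{3}$$

Let $\Omega=\beta A\times\Lambda$, where $A$ has the norm topology. For $p\in\Omega$, denote its second coordinate by $\lambda_p$, and write $x\to p$ for convergence in $A$ to its first coordinate. Let $a_p\in A$ be the weak limit of $x$, and put $N_p(b)=\lim_{x\to p}\|x-b\|$. The compact set of *asymptotic solutions* is
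$$X=\Big\{p\in\Omega:\lim_{x\to p}\varphi_{\lambda_p}(x,b)\ge0\text{ for all }b\in A\Big\}.$$
We have $\|a_p-b\|\le N_p(b)$, and hence $N_p(a_p)\le2N_p(b)$. It follows that $\inf_AN_p>0$ for $p\in X$. Indeed, otherwise $x\to a_p$ in norm, and $a_p$ is $\lambda_p$-efficient.

The only term of $\varphi_\lambda(x,y)$ involving both variables is $\langle\lambda\circ F(x),y\rangle$. Both its iterated limits, as $x\to p$ and $y\to q$, equal the value at $a_q$ of the weak* limit of $\lambda\circ F(x)$. Thus $\varphi_\lambda$ and $D_\lambda$ extend to separately continuous functions on $\Omega\times\Omega$. Let $s(p,q)\in\mathbb R^d$ be the gradient of the affine function $\lambda\mapsto D_\lambda(p,q)$. It is separately continuous too. Put
$$\rho(p,q)=N_p(a_q)+N_q(a_q),\qquad\delta(p,q)=\inf_{b\in A}\big(N_p(b)+N_q(b)\big).$$
The function $\rho$ is continuous in $p$. The function $\delta$ is symmetric and jointly upper semicontinuous. It satisfies the triangle inequality, because $\|b-b'\|\le N_q(b)+N_q(b')$.

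Let $\rho^*=\lim_{x\to p}\lim_{y\to q}\|x-y\|$. Then $N_p(a_q)\le\rho^*$ and $N_q(a_q)\le2\rho^*$, so
$$N_p(a_q)\le\rho^*\le\delta(p,q)\le\rho(p,q)\le3\rho^*.\tag{4}$$
Set $\kappa=c/(18L_0)$.

**Lemma 3** *Let $p,q_1,\dots,q_d\in X$ satisfy $|\lambda_p-\lambda_{q_j}|\le\kappa\rho(p,q_j)$. Then there is $\mu\in\Lambda$ with*
$$(\mu-\lambda_p)\cdot s(p,q_j)\ge\kappa|s(p,q_j)|>0,\qquad j=1,\dots,d.$$

*Proof* Take iterated limits in (1). Compactness of $\Lambda$ and (4) give $\mu$ with $D_\mu(p,q_j)\ge c\rho(p,q_j)^2/9$ for all $j$. Fix $q=q_j$. Since $\varphi_{\lambda_p}(p,q)\ge0$ and $\varphi_{\lambda_q}(q,p)\ge0$, (3) yields
$$D_{\lambda_p}(p,q)\le L_0|\lambda_p-\lambda_q|\,\rho\le c\rho^2/18.$$
Therefore $(\mu-\lambda_p)\cdot s\ge c\rho^2/18>0$. Finally, $|s|\le L_0\rho^2$ by (3). □

**Lemma 4** *For every neighborhood $\mathcal N$ of $X$ there are a compact piecewise linear $d$-manifold $M$, a continuous map $M\to\mathcal N$, and a map $n:(M,\partial M)\to(\mathbb R^d,\mathbb R^d\setminus\{0\})$ of degree one modulo $2$, such that $n(x)$ is an outer normal to $\Lambda$ at $\lambda_x$ for each $x\in\partial M$.*

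Here and below, a point mapped into $\Omega$ is denoted by the same letter as its image.

*Proof* By compactness, there are a polytope $P\subseteq A$ and $\varepsilon>0$ such that $(x,\lambda)\in\mathcal N$ whenever $\varphi_\lambda(x,\cdot)\ge-\varepsilon$ on $P$. Give the span of $P$ a Euclidean norm. Let $\Phi(x,\lambda)$ minimize $\varphi_\lambda(x,b)+|b-x|^2$ over $b\in P$. This map is continuous, and $\Phi(x,\lambda)=x$ implies $\varphi_\lambda(x,\cdot)\ge0$ on $P$.

Choose cubes $B'$ and $B$ containing $P$ and $\Lambda$ in their interiors, and let $\pi_P,\pi_\Lambda$ be the metric projections. The map
$$(\xi,\nu)\mapsto\xi-\Phi(\pi_P\xi,\pi_\Lambda\nu),\qquad(\xi,\nu)\in B'\times B,$$
has degree one in $\xi$ for each $\nu$. Let $M$ be the zero set of a close generic piecewise linear approximation. It is a $d$-manifold whose boundary lies over $\partial B$, and its projection to $B$ has degree one modulo $2$. Map it to $\mathcal N$ by $(\pi_P\xi,\pi_\Lambda\nu)$, and take $n=\nu-\pi_\Lambda\nu$. □

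The same construction applies to a possibly degenerate segment $J\subseteq\Lambda$. It gives a path in $\mathcal N\cap(A\times J)$ whose second coordinate goes from one end of $J$ to the other.

### 2.3 An obstruction along a line

For $q\in X$, define
$$O_q=\{p\in\Omega:|\lambda_p-\lambda_q|<\kappa\rho(p,q),\ s(p,q)\ne0\},\qquad\sigma_q(p)=\frac{s(p,q)}{|s(p,q)|}.$$
The set $O_q$ is open and contains $q$. Let $Q\subseteq X$ be a finite set such that the sets $O_q$, $q\in Q$, cover $X$. Put $Q_p=\{q\in Q:p\in O_q\}$.

Call $p\in\Omega$ *$Q$-good* if $Q_p\ne\emptyset$ and any $q_1,\dots,q_d\in Q_p$ admit $\mu\in\Lambda$ with $(\mu-\lambda_p)\cdot\sigma_{q_j}(p)>\kappa/2$ for all $j$. Lemma 3 applies on the closures of the sets $O_q$, so the $Q$-good points form a neighborhood of $X$. At such a point, the convex hull of any $d$ vectors $\sigma_q(p)$ has distance from zero greater than
$$\eta=\frac{\kappa}{2\operatorname{diam}\Lambda}.$$
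This constant does not depend on $Q$.

We use the following terms.

- *Equivalence at $p$* is the equivalence relation on $Q_p$ generated by $|\sigma_q(p)-\sigma_{q'}(p)|<\eta$.
- Two subsets of $Q_p$ are *equivalent at $p$* if their intersections with each class have the same parity. They are then equivalent at all nearby points.
- A *labelled cover* of a space mapped into the $Q$-good points is an open cover $(V_\alpha)$ together with sets $f_\alpha$ of odd cardinality, such that $f_\alpha\subseteq Q_x$ for $x\in V_\alpha$.
- A *section* is a labelled cover in which $f_\alpha$ and $f_\beta$ are equivalent at every point of $V_\alpha\cap V_\beta$.

Write $\lambda=(\lambda',t)\in\mathbb R^{d-1}\times\mathbb R$, and put $N=2^{(d-1)^2}$.

**Lemma 5** *Let $\mathcal N$ be a neighborhood of $X$ consisting of $Q$-good points, and let $\varepsilon>0$. There is a finite connected graph $\Gamma$, with at most $N$ branch points and mapped continuously into $\mathcal N$, on which $\lambda'$ varies by less than $\varepsilon$ and which has no section.*

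*Proof* Take $M$ from Lemma 4.

*Step 1: a cocycle.* For $q_0,\dots,q_d\in Q_x$, let $\chi_x(q_0,\dots,q_d)\in\mathbb Z_2$ be $1$ exactly when $0\in\operatorname{co}\{\sigma_{q_i}(x)\}$. Zero never lies in the hull of $d$ of these vectors, so $\chi_x$ is locally constant in $x$. It is symmetric, and it vanishes if two of the vectors are less than $\eta$ apart.

Any $d+2$ of the vectors define an affine map on a $(d+1)$-simplex. Its zero set is empty, or is a segment joining the interiors of two facets. Thus $\chi_x$ satisfies the cocycle identity. Together with the preceding properties, this shows that $\chi_x$ depends only on equivalence classes.

If $x\in\partial M$, then
$$\operatorname{co}\{\sigma_q(x):q\in Q_x\}\cap[0,\infty)\,n(x)=\emptyset.\tag{5}$$
Otherwise, the last point of the ray in the hull would be a boundary point, hence a convex combination of $d$ of the vectors. This contradicts goodness, since $(\mu-\lambda_x)\cdot n(x)\le0$ for $\mu\in\Lambda$. In particular, $\chi_x=0$ on $\partial M$.

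Extend $\chi_x$ multilinearly to subsets of $Q_x$. Since labels have odd cardinality, every labelled cover of $M$ gives a Čech cocycle $\chi_x(f_{\alpha_0},\dots,f_{\alpha_d})$ of locally constant functions vanishing on $\partial M$. Its class
$$\omega\in H^d(M,\partial M;\mathbb Z_2)$$
does not depend on the labelled cover, because any two such covers refine their union.

*Step 2: $\omega\ne0$.* Triangulate $M$ so that the closed star of each vertex $\alpha$ lies in some $O_{q_\alpha}$ with $q_\alpha\in Q$. Label the open stars by $\{q_\alpha\}$. With barycentric coordinates $b_\alpha$, put
$$\theta(x)=\sum_\alpha b_\alpha(x)\sigma_{q_\alpha}(x).$$
This map has no zero on the $(d-1)$-skeleton. On a $d$-simplex, move the argument of the vectors $\sigma_{q_\alpha}$ to one fixed point of the simplex. This homotopy has no zero on the boundary. It shows that the degree of $\theta$ on the simplex, modulo $2$, is the value of $\chi$ there.

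So the value of $\omega$ on the fundamental class is the degree of $\theta$ on $M$. By (5), $\theta$ is linearly homotopic to $-n$ without zeros on $\partial M$. The degree is therefore one.

*Step 3: every continuous $h:M\to\mathbb R^{d-1}$ has a fiber without a section.* A section over a compact subset extends to a neighborhood. Indeed, take a finite cover by closed neighborhoods subordinate to the given cover, and use the openness of equivalence.

If all fibers had sections, $h(M)$ would therefore have a finite open cover $(U_j)$ with a section over each $h^{-1}(U_j)$. After refinement, no point lies in more than $d$ of the sets $U_j$. These sections together form a labelled cover of $M$. Among any $d+1$ members containing a point, two come from the same section and have equivalent labels there. Since $\chi_x(f,f,\dots)=0$, the cocycle vanishes. This contradicts Step 2.

*Step 4: the choice of $h$.* If $d=1$, then $M$ is a union of arcs and circles, and we are done. Let $d\ge2$. Approximate $\lambda'$ within $\varepsilon/3$ by a map $h$ which is affine on the simplices of a fine triangulation. Choose all coordinates of the vertex images to be algebraically independent over $\mathbb Q$. Each fiber is then a finite graph whose branch points lie in the $(d-2)$-skeleton.

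Consider the simplices of that skeleton whose relative interiors meet $h^{-1}(z)$. Each contains just one point of the fiber. Suppose that together they have more than $(d-1)^2$ vertices. Then we can successively select $d$ of them, each with a new vertex. The image of this vertex lies in the affine span of $z$ and the images of the other vertices of its simplex. That span has dimension at most $d-2$.

If the selected simplices have $r$ vertices in all, the field generated by the coordinates of their images and of $z$ has transcendence degree at most
$$(d-1)+r(d-1)-d<r(d-1).$$
This is impossible. Hence each fiber has at most $N$ branch points. Take for $\Gamma$ a component without a section, as supplied by Step 3. □

**Lemma 6** *Let $\gamma:[0,1]\to\Omega$ be a path of $Q$-good points, and let $f\subseteq Q_{\gamma(0)}$ and $f'\subseteq Q_{\gamma(1)}$ have odd cardinality. Suppose that no section over $[0,1]$ has the labels $f,f'$ at its ends. Then there are continuous functions $\ell_q:\gamma^{-1}(O_q)\to\mathbb Z_2$, $q\in Q$, such that $\ell_q(\tau)=\ell_{q'}(\tau)$ whenever $q,q'$ are equivalent at $\gamma(\tau)$, and*
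$$\sum_{q\in f}\ell_q(0)\ne\sum_{q\in f'}\ell_q(1).\tag{6}$$

*Proof* Consider the pairs $(\tau,q)$ with $q\in Q_{\gamma(\tau)}$. Allow two moves: change $\tau$ within an interval contained in $\gamma^{-1}(O_q)$, or replace $q$ by a point equivalent at $\gamma(\tau)$. Mark the pairs in $(\{0\}\times f)\cup(\{1\}\times f')$. If some class generated by these moves contains an odd number of marks, its indicator gives the functions $\ell_q$.

Otherwise, join the marks in pairs by finite sequences of moves. This produces finitely many closed intervals, each labelled by a point of $Q$. Between consecutive endpoints, add modulo $2$ the labels of the intervals present. At an interior endpoint, the sums on the two sides are equivalent. At $0$ and $1$ they are equivalent to $f$ and $f'$. By openness of equivalence, these sums define a section, contrary to the assumption. □

### 2.4 Proof of Theorem 1

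Let $\mathcal I$ be the set of triples $\iota=(Q,\mathcal N,\varepsilon)$ allowed in Lemma 5. Direct it by enlarging $Q$ and shrinking $\mathcal N$ and $\varepsilon$. Take an ultrafilter containing all tails, and form $\mathbb K$.

In each graph $\Gamma_\iota$ of Lemma 5, choose points $x_{\iota,1},\dots,x_{\iota,N}$, possibly repeated, which include all branch points. Let $p_1,\dots,p_N\in X$ be their limits. They share the same $\lambda'$. Let $J$ be the intersection of $\Lambda$ with the line having this $\lambda'$, and put $X_J=\{p\in X:\lambda_p\in J\}$.

On $X_J$, let $t(p)$ be the last coordinate of $\lambda_p$, and define
$$p\prec q\iff\tfrac\kappa2\,\delta(p,q)<t(q)-t(p),\qquad v(p)=\tfrac\kappa2\inf_AN_p.$$
The relation is open and transitive, and $v$ is positive and upper semicontinuous. By (4), comparable points satisfy $\frac\kappa2N_p(a_q)\le|t(p)-t(q)|$. This inequality is closed in $p$, so (b) holds. By (4) and Lemma 3, incomparable points satisfy $p\in O_q$.

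For each $\iota$, choose a path as described after Lemma 4, running from the lower to the upper end of $J$. These paths induce a continuous map $\pi:\mathbb K\to X_J$. Pull back $t$, $v$ and $\prec$ along $\pi$.

*Labels at the distinguished points.* Fix $p\in X_J$. On the compact set of those $q\in\mathbb K$ for which $\pi q$ is incomparable with $p$, consider the equivalence relation generated by $|\sigma_{\pi q}(p)-\sigma_{\pi q'}(p)|<\eta$. Its classes are relatively open, so there are finitely many, say $E_1,\dots,E_r$. Choose $q_i\in E_i$.

Apply Lemma 1 to the closed sets $\{\pi q\not\prec p\}$ and $\{p\not\prec\pi q\}$, and write $1_{E_i}=u^i+w^i$. Define
$$f(p)=\{\pi q_i:u^i(\mathbf1)=1\}.$$
Uniqueness gives $\sum_iu^i=1$, so $f(p)$ has odd cardinality. For almost all $\iota$, the set $f(p_k)$ is contained in $Q_{x_{\iota,k}}$ for every $k$.

*A path without a section.* Suppose that every path in $\Gamma_\iota$ between distinguished points had a section with these end labels. The complement of the distinguished points consists of disjoint arcs, so these sections would combine into a section over $\Gamma_\iota$. For an arc with a free end, use the path to that end and back, and keep its first half.

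Since $\Gamma_\iota$ has no section, there are indices $k,k'$ such that, for almost all $\iota$, some path $\gamma_\iota$ from $x_{\iota,k}$ to $x_{\iota,k'}$ has no section with end labels $f(p_k),f(p_{k'})$.

Let $W$ be a second copy of $\mathbb K$, with ends $y_0,y_1$. The paths $\gamma_\iota$ induce a continuous map $\gamma:W\to X_J$ with $\gamma(y_0)=p_k$ and $\gamma(y_1)=p_{k'}$. Pull back $t$, $v$ and $\prec$ to $\mathbb K\sqcup W$. Then (a) and (b) hold.

*Passage to the limit.* Apply Lemma 6 to each $\gamma_\iota$. Every $q\in X$ belongs to $Q$ for almost all $\iota$. By (E), we obtain continuous functions $\ell_q:\gamma^{-1}(O_q)\to\mathbb Z_2$ for all $q\in X$. Wherever both sides are defined, they satisfy
$$|\sigma_q(\gamma y)-\sigma_{q'}(\gamma y)|<\eta\ \Longrightarrow\ \ell_q(y)=\ell_{q'}(y).\tag{7}$$
Moreover, (6) gives
$$\sum_{q\in f(p_k)}\ell_q(y_0)\ne\sum_{q\in f(p_{k'})}\ell_q(y_1).\tag{8}$$

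For incomparable $q\in\mathbb K$ and $y\in W$, set $\ell(q,y)=\ell_{\pi q}(y)$. This is continuous in $y$, and by (7) it is continuous in $q$.

To check (c), let $H\subseteq W$ be nonempty and closed. Apply (T3) to $s(\gamma y,\pi q)$ on $H\times\mathbb K$, obtaining a point $y^*$. If $(q,y)\in I\cap(\mathbb K\times H)$ is close to $(q^*,y^*)\in I$, then (7) gives
$$\ell_{\pi q}(y)=\ell_{\pi q^*}(y)=\ell_{\pi q^*}(y^*).$$

Lemma 2 now gives $u_{y_0}(\mathbf1)=u_{y_1}(\mathbf1)$. On the other hand, let $E_i$ be the classes belonging to $p=\gamma y$. By (7), $\ell(\cdot,y)=\sum_i\ell(q_i,y)1_{E_i}$. Uniqueness in Lemma 1 yields
$$u_y(\mathbf1)=\sum_{q\in f(\gamma y)}\ell_q(y).$$
This contradicts (8). □

**Corollary 1** *Under the assumptions of Theorem 1, (SVI) has:*

*(i) a Henig globally efficient solution, if $\Lambda\subseteq C^\sharp$;*

*(ii) a Henig efficient solution, if $C$ has a base $\mathcal B$ and $\Lambda\subseteq C^\triangle$;*

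*(iii) a superefficient solution, if in (ii) the base is bounded.*

*Proof* Let $\bar a$ be $\lambda$-efficient. For (i), take $K=\{\lambda>0\}\cup\{0\}$. For (ii), note that $\lambda$ is positive on $\mathcal B+U$ when $U$ is small. For (iii), let $z=u-\tau b\in\operatorname{cone}\varphi(\bar a,A)$, with $u\in U$, $b\in\mathcal B$ and $\tau\ge0$. Then $\tau\le\lambda(u)/\inf\lambda(\mathcal B)$, so $z$ tends to zero uniformly as $U$ shrinks. □

**Remark 1** If (1) holds with $k=d+1$, Helly's theorem gives for each $a$ one functional $\lambda_a$ which works for all $b$. If $a=\sum\mu_jb_j$ is a convex combination, then $\sum\mu_j\varphi_{\lambda_a}(b_j,a)\le0$. So the KKM lemma solves the Minty problem: there is $a$ with $\min_{\lambda\in\Lambda}\varphi_\lambda(b,a)\le0$ for all $b$.

For $k=d$ this problem can be unsolvable. Let $A=[-1,1]^2$, $g=0$, and let the scalarizations be
$$F_t(x)=(1-2x_2^2+tx_2,\ tx_1)+\varepsilon x,\qquad t\in[-2,2].$$
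The choice $t=a_2+b_2$ gives (1) with $k=1$ and $c=\varepsilon$. Given $a$, choose $b$ as follows.

- If $a_1=0$, take $b=(-1,a_2/2)$.
- Otherwise take $a_2b_2\le0$, with $|b_2|=1/2$ if $a_1>0$ and $|b_2|=1$ if $a_1<0$. Put $b_1=a_1b_2/(2b_2-a_2)$.

For $\varepsilon=0$ we get $\langle F_t(b),b-a\rangle=(1-2b_2^2)(b_1-a_1)<0$ for all $t$. By compactness, the Minty problem remains unsolvable for small $\varepsilon>0$.

## 3 Optimality of the number of points

**Theorem 2** *Let $m\ge3$, $C=\mathbb R^m_+$ and $g=0$. There are a bounded closed convex set $A$ in a Hilbert space $E$, a Lipschitz operator $F:A\to L(E,\mathbb R^m)$ and an $(m-1)$-simplex $\Lambda\subseteq C^\sharp$, such that $F$ is strongly $(\Lambda,m-2)$-monotone and (SVI) has no weak efficient solution.*

We need two auxiliary constructions. The first is a covering version of the fixed point free maps of [10]. Let $(e_j)$ be the unit vectors of $\ell^2$, and put
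$$\Sigma=\Big\{y\in\ell^2:y\ge0,\ \sum y_k\le1\Big\},\qquad\varepsilon=10^{-4}.$$

**Lemma 7** *There is a cover $(A_j)_{j\ge1}$ of $\Sigma$ such that:*

*(i) $\operatorname{dist}(A_i,A_j)>8\varepsilon$ whenever $i,j\ge2$ and $|i-j|\ge2$;*

*(ii) no $y\in\Sigma$ belongs to $\operatorname{co}\{e_j:\operatorname{dist}(y,A_j)<4\varepsilon\}$.*

*Proof* Put $s_k(y)=y_k+y_{k+1}$ and $s=\max_ks_k$. On $\Sigma'=\{s\ge7/8\}$, define
$$l(y)=\max\{k+3-40(1-s_k(y)):s_k(y)\ge3/4\}.$$
The admissible indices differ by at most one, so a maximizing index has $s_k\ge7/8-1/40$. It remains admissible within distance $1/20$. Thus $|l(y)-l(y')|\le57\|y-y'\|$ for points of $\Sigma'$ that close. Set
$$A_1=\{s\le7/8\}\cup\{y\in\Sigma':l\le2\},\qquad A_j=\{y\in\Sigma':j\le l\le j+1\}\quad(j\ge2).$$
This gives (i).

Suppose that $y$ violates (ii). Let $J=\{j:\operatorname{dist}(y,A_j)<4\varepsilon\}$, and for $j\in J$ choose $y^j\in A_j$ within $4\varepsilon$ of $y$.

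If $J\subseteq\{k,k+1\}$ with $k=\min J$, then $s_k(y)=1$. Hence $s(y^k)>7/8$ and $l(y^k)>k+1$, contrary to $y^k\in A_k$.

Otherwise, (i) shows that $J$ contains $1$ and an index at least $3$. The estimate for $l$ then forces $s(y^1)\le7/8$. Let $j=\min(J\setminus\{1\})$, so that $J\subseteq\{1,j,j+1\}$. If $k$ attains $l(y^j)$, then
$$j\le k+3-40(1/8-12\varepsilon)<k-1.$$
Thus $s_k(y)=0$, although $s_k(y^j)\ge3/4$. This is impossible. □

Write $VI(G,D)$ for the problem of finding $x\in D$ with $\langle G(x),b-x\rangle\ge0$ for all $b\in D$.

**Lemma 8** *There are a bounded closed convex set $D$ in a Hilbert space $\mathcal H$, Lipschitz maps $G_0,G_1,G_2:D\to\mathcal H$, a Lipschitz map $\alpha=(\alpha_0,\alpha_1,\alpha_2)$ from $D$ to the unit simplex, and $h_*>0$, such that:*

*(i) $\langle G_0(b)-G_0(a),b-a\rangle\ge0$ if $\|b-a\|\ge\varepsilon$;*

*(ii) $\langle G_i(b)-G_i(a),b-a\rangle\ge0$ if $\|b-a\|<\varepsilon$ and $\alpha_i(a)>0$;*

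*(iii) $VI(\mathrm{Id}+G_\nu,D)$ is unsolvable for all $\nu\in\mathbb R^3$ with $\sum\nu_i\ge h_*$, where $G_\nu=\sum\nu_iG_i$.*

*Proof* Consider the weakly compact convex set
$$B=\{z\in L^2(0,1):z(\tau)=1-\tau+\sqrt\tau\,w(\tau),\ \|w\|\le1\}.$$
It does not contain zero. A solution of $VI(-\mathrm{Id},B)$ would therefore satisfy $\|w\|=1$ and $\sqrt\tau z=rw$ for some $r>0$. This means
$$(r-\tau)w=\sqrt\tau(1-\tau).$$
For $r<1$ this has no solution in $L^2$, and for $r\ge1$ it gives $\|w\|^2\le1/2$. So $VI(-\mathrm{Id},B)$ is unsolvable.

Give $A_1$ colour $0$, the other sets with odd index colour $1$, and those with even index colour $2$. Let $d_i(y)$ be the distance from $y$ to the union of the sets of colour $i$. Choose Lipschitz maps as follows.

- $S_i:\Sigma\to\Sigma$ equals $e_j$ within $3\varepsilon$ of each $A_j$ of colour $i$, and $S_0\equiv e_1$. For $i=1,2$ use cut-offs vanishing at distance $4\varepsilon$ from $A_j$; their supports are disjoint by Lemma 7(i).
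- $\psi_i:\Sigma\to[0,1]$ is $0$ where $d_i\le2\varepsilon$ and $1$ where $d_i\ge3\varepsilon$.
- $\alpha_i$ is proportional to $\max\{0,\varepsilon-d_i(y)\}$.

Let $D=\Sigma\times(\theta B)^4$, with $\theta>0$. With Kronecker's symbol $\delta_{ik}$, define
$$G_i(y,z,z_0,z_1,z_2)=\big(y-S_i(y),\ -\psi_i(y)z,\ \delta_{i0}z_0,\ \delta_{i1}z_1,\ \delta_{i2}z_2\big).$$
Property (ii) is immediate. In (i), the left side is at least $\varepsilon^2-O(\theta^2)$, so (i) holds for small $\theta$.

Suppose that the problem in (iii) has a solution, and put $h=\sum\nu_i$. The last four components give $\nu_i\ge-1$ and $\sum\nu_i\psi_i(y)\le1$. So $|\nu_i|\le3$ whenever $\psi_i(y)=1$. Put $\nu_i'=\max\{\nu_i,0\}$ if $\psi_i(y)<1$, and $\nu_i'=0$ otherwise. Then $|\nu_i-\nu_i'|\le3$.

The first component says that $y$ is the projection of $\sum\nu_iS_i(y)/(1+h)$ onto $\Sigma$. Hence $\bar y=\sum\nu_i'S_i(y)/\sum\nu_i'$ satisfies $\|y-\bar y\|\le19/(1+h)$. With $h_*=19/\varepsilon$, the point $\bar y$ contradicts Lemma 7(ii). □

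*Proof of Theorem 2.* Put $n=m-2$ and $A=D^n$. Give $E=\mathcal H^n$ the Hilbert norm $\|x\|^2=\sum R^{2j}\|x_j\|^2$, with $R$ large. Consider the parameters
$$\lambda=(h,\mu)\in\mathbb R^n\times\mathbb R^3,\qquad\sum h_j=nh_*,\qquad\sum\mu_i=0.$$
They form an affine space of dimension $m-1$. For $\mathbf e=(1,0,0)$ and a small $\tau>0$, define
$$\nu^j(x)=h_j\mathbf e+\tau^j\Big(\mu-\sum_{i>j}\tau^{-i}h_i(\alpha(x_i)-\mathbf e)\Big),\qquad F_\lambda(x)_j=x_j+G_{\nu^j(x)}(x_j).$$
These operators are Lipschitz in $x$ and affine in $\lambda$. The coordinates of $\nu^j(x)$ add up to $h_j$, and some $h_j$ is at least $h_*$. By Lemma 8(iii), $VI(F_\lambda,A)$ is unsolvable for every $\lambda$.

Fix $a\in A$. We define $n+1$ candidate parameters.

- Candidate $j\in\{1,\dots,n\}$ has $h_j=nh_*$, all other $h_i=0$, and $\mu=\tau^{-j}nh_*(\alpha(a_j)-\mathbf e)$.
- Candidate $0$ has $h=(nh_*,0,\dots,0)$ and $\mu=0$.

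For candidate $j\ge1$, we have
$$\nu^i(x)=nh_*\begin{cases}\tau^{i-j}(\alpha(a_j)-\mathbf e),&i>j,\\ \alpha(a_j),&i=j,\\ \tau^{i-j}(\alpha(a_j)-\alpha(x_j)),&i<j.\end{cases}$$
We estimate the contributions of the terms $G_{\nu^i}$ to $\langle F_\lambda(b)-F_\lambda(a),b-a\rangle$.

- For $i>j$, the vector $\nu^i$ is constant and of size $O(\tau)$. Fix $\tau$, independently of $R$, so that these terms together contribute at least $-\frac14\|b-a\|^2$.
- For $i<j$, we have $\nu^i(a)=0$ and $|\nu^i(b)|=O(\|b_j-a_j\|)$. The contribution is $O(R^{i-j})\|b-a\|^2$. For large $R$, these terms together also contribute at least $-\frac14\|b-a\|^2$.
- The term $i=j$ is nonnegative if $\|b_j-a_j\|<\varepsilon$, by Lemma 8(ii). It is always at least $-c_0R^{2j}$, with $c_0$ independent of $R$, $a$ and $b$.

Consequently, the inequality
$$\langle F_\lambda(b)-F_\lambda(a),b-a\rangle\ge\tfrac14\|b-a\|^2\tag{9}$$
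can fail for candidate $j\ge1$ only if
$$\|b_j-a_j\|\ge\varepsilon\quad\text{and}\quad\|b-a\|^2<4c_0R^{2j}.$$
For candidate $0$ we have $\nu^1=nh_*\mathbf e$, and all other $\nu^i$ vanish. Enlarge $c_0$ if necessary. By Lemma 8(i), (9) can then fail only if
$$\|b_1-a_1\|<\varepsilon\quad\text{and}\quad\|b-a\|^2<4c_0R^2.$$

If $\varepsilon^2R^2>4c_0$, these $n+1$ conditions are mutually exclusive. Each point $b$ thus rules out at most one candidate. For any $n$ points, some candidate satisfies (9) at all of them.

The candidates form a bounded set as $a$ varies. Enclose them in an $(m-1)$-simplex $\Lambda$, and enclose $\Lambda$ in the interior of another one. Take the operators at the $m$ vertices of the larger simplex as the components of $F$. Barycentric coordinates identify $\Lambda$ with a subset of $C^\sharp$, and $F$ is strongly $(\Lambda,m-2)$-monotone. By separation, a weak efficient solution would solve some $VI(F_\lambda,A)$. Hence there is none. □

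Theorem 2 concerns Definition 1, in which the tested pairs share the point $a$. We do not determine the optimal number of points under the stronger requirement that one functional work for all pairs among them.

## 4 Applications

For finitely many criteria, the hypothesis can be stated without functionals.

**Corollary 2** *Let $Z=\mathbb R^m$, $m\ge2$, and let $C\ne\{0\}$ be closed. Let $K$ be a closed pointed convex cone with $C\setminus\{0\}\subseteq\operatorname{int}K$, and let $k_0\in\operatorname{int}K$. Assume that $F$ and $g$ are Lipschitz, $g$ is $K$-convex, and*
$$\sum_{j=1}^{m-1}\mu_j\big(\langle F(b_j)-F(a),b_j-a\rangle-\|b_j-a\|^2k_0\big)\notin-\operatorname{int}K\tag{10}$$
*for all $a,b_j\in A$ and $\mu_j\ge0$. Then (SVI) has a solution which is Henig globally efficient, Henig efficient and superefficient.*

*Proof* The set $\Lambda=\{\lambda\in K^*:\lambda(k_0)=1\}$ is compact and convex, of dimension $m-1$. Eidelheit's separation theorem turns (10) into (1), with $c=1$. The cone $C$ has a compact base, on which every $\lambda\in\Lambda$ is positive. Apply Theorem 1 and the proof of Corollary 1. □

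**Corollary 3** *Let $E$ be a Hilbert space. Keep the assumptions of Corollary 2, but omit the term $\|b_j-a\|^2k_0$ from (10). Then for every $\varepsilon>0$ there is $\bar a\in A$ such that*
$$\varphi(\bar a,b)+\varepsilon k_0\notin-K\qquad\text{for all }b\in A.$$

*Proof* Add $c\langle x,\cdot\rangle k_0$ to $F(x)$, where $c>0$ satisfies $c\,|\langle a,b-a\rangle|<\varepsilon$ on $A\times A$. Theorem 1, with the same $\Lambda$, gives $\bar a$ and $\lambda$ such that $\lambda(\varphi(\bar a,b))>-\varepsilon$ for all $b$. □

Austin [1] showed that, in a complete metric space, a finite family of continuous maps can contract every pair of points although no composition has a fixed point. Theorem 1 gives a positive result for convex combinations.

**Corollary 4** *Let $T_1,\dots,T_m$, $m\ge2$, be Lipschitz self-maps of a nonempty bounded closed convex subset $A$ of a Hilbert space, and let $0\le\gamma<1$. Suppose that, for all $a,b_1,\dots,b_{m-1}\in A$, some convex combination $T$ of these maps satisfies*
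$$\|T(b_j)-T(a)\|\le\gamma\|b_j-a\|,\qquad j=1,\dots,m-1.$$
*Then some convex combination of $T_1,\dots,T_m$ has a fixed point.*

*Proof* Apply Theorem 1 to the components $\mathrm{Id}-T_i$, with $g=0$, $c=1-\gamma$ and $\Lambda$ the unit simplex. It gives a convex combination $T$ and a solution $\bar a$ of $VI(\mathrm{Id}-T,A)$. Testing with $b=T(\bar a)$ yields $T(\bar a)=\bar a$. □
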